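\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bD}{\bar\Delta}

\title{Sharp Minimax Separation for Two-Sample Testing in Interpolation Spaces by Preconditioned Kernels with Leverage Trimming}
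\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sample testing in squared Hellinger distance when the density ratio lies in an interpolation space of a bounded kernel. Let $\theta$ be the source exponent, and let the kernel eigenvalues decay as $i^{-\beta}$. With $n$ observations per sample, the separation rate $n^{-\frac{4\theta\beta}{4\theta\beta+1}}$ is known to be attainable for $\theta>\frac{2\beta-1}{4\beta}$. For smaller $\theta$ the best known guarantee is $(\log n/n)^{2\theta}$, and the minimax rate was left open by \citet{HSL}. We determine this rate up to constants for all $\theta>0$ and $\beta>1$, in the worst case over bounded kernels. It is $n^{-\frac{\theta(4\beta-1)}{\beta(2\theta+1)}}$ for $\frac{\beta-1}{2\beta+1}\le\theta\le\frac{2\beta-1}{4\beta}$, and $n^{-\frac{\theta(2\beta+1)}{1+\theta+2\theta\beta}}$ for $\theta\le\frac{\beta-1}{2\beta+1}$. Below the threshold $\frac{2\beta-1}{4\beta}$, the known guarantee can therefore be improved polynomially, while no test attains the classical rate. We also obtain the exact rate for any number of additional unlabeled observations and for exponential eigenvalue decay, and we show that the threshold is already sharp for the Gaussian kernel on the real line. The upper bound uses a kernel that is preconditioned with an auxiliary sample and set to zero at points of high leverage. The lower bound hides the difference between the two distributions in a direction of small variance that the data cannot locate.
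\end{abstract}

\noindent\textbf{Keywords:} Two-Sample Testing, Interpolation Space, Preconditioned Kernel, Minimax Lower Bound

\section{Introduction}

Kernel methods are a standard way to decide whether two samples come from the same distribution, largely because they apply on any domain that carries a kernel. The maximum mean discrepancy (MMD) test compares the mean embeddings of the two samples in a reproducing kernel Hilbert space (RKHS) \citep{Gretton}. On $\RR^d$, MMD tests with a shrinking bandwidth are minimax optimal over Sobolev classes \citep{LiYuan,Schrab}, and recent work reduces their cost \citep{Choi}. On a general domain, the role of the bandwidth is played by a regularized inverse of the covariance operator \citep{Harchaoui,BLY}.

\citet{HSL} developed the minimax theory for general domains. They measure separation in squared Hellinger distance, and they assume that the density ratio satisfies a source condition of order $\theta$ for a kernel integral operator with eigenvalues $\lambda_i\asymp i^{-\beta}$. For $\theta\ge1/2$ they prove that the minimax rate is $n^{-4\theta\beta/(4\theta\beta+1)}$, which we call the classical rate. Their spectral regularized test attains this rate for all $\theta>(2\beta-1)/(4\beta)$. For smaller $\theta$, its guarantee deteriorates to $(\log n/n)^{2\theta}$ unless the eigenfunctions are uniformly bounded. The same class has since been studied with random features \citep{MS} and alongside Sobolev classes \citep{HS26}. To our knowledge, the minimax rate for small $\theta$ has remained unknown. This range is of practical interest because $\theta<1/2$ allows density ratios outside the RKHS, as happens when the kernel is smoother than the difference to be detected.

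In this work we settle this problem. Neither of the two known expressions is the minimax rate for $\theta<(2\beta-1)/(4\beta)$, and two new exponents appear. We prove lower bounds that hold for all tests, and we construct a test that matches them without logarithmic factors.

The reason for the new exponents is that the interpolation space depends on the unknown distribution of the data. A test has to learn which directions have small variance before it can amplify them. We separate this cost from the cost of comparing the samples by allowing additional unlabeled observations from the pooled distribution, and we find the minimax rate as a function of both sample sizes. These observations are points whose sample of origin is unknown. They differ from the side covariates in the semi-supervised model of \citet{LSK}.

Section~\ref{sec:setup} describes the problem, and Section~\ref{sec:summary} compares our results with earlier ones. Section~\ref{sec:test} defines the test, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:roadmap} derives them from the key technical results, which are proved in the appendix. Section~\ref{sec:conclusion} concludes.

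\medskip
\noindent\textbf{Notations.} We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the error probabilities, the source exponent and the decay parameter. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Norms and inner products of functions are those of $L^2(R)$ unless another space is indicated. The symbol $a\otimes a$ denotes the operator $f\mapsto\ip fa a$. Total variation distance and chi-squared divergence are denoted by $\TV$ and $\chi^2$.

\section{Problem Setup}\label{sec:setup}

\subsection{Two Samples and Unlabeled Data}

Let $P,Q$ be Borel probability measures on a separable metric space $\cX$, and define
\[
R=\frac{P+Q}2,\qquad u=\frac{dP}{dR}-1,\qquad \rho^2=\|u\|^2 .
\]
Then $P=(1+u)R$, $Q=(1-u)R$ and $|u|\le1$. The quantity $\rho^2$ is within a factor of two of the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$.

We observe $X_1,\dots,X_n\sim P$, $Y_1,\dots,Y_n\sim Q$, and $N-n\ge0$ unlabeled draws from $R$, all independent. The usual two-sample problem is the case $N=n$.

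\subsection{Kernel and Alternatives}

A kernel $K$ on $\cX$ is \emph{admissible} if it is continuous, positive semidefinite and satisfies $K(x,x)\le1$. Let $\cH$ be its RKHS. Define $\cI\colon\cH\to L^2(R)$ by $\cI f=f-\E_Rf$, and let $T=\cI\cI^*$ be the centered integral operator. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $e_i$. We append zeros if the rank is finite.

\medskip
\noindent\textbf{Alternatives in an Interpolation Space.} The range of $T^\theta$ is a power space of the centered RKHS, and for $\theta<1/2$ it is an interpolation space between $L^2(R)$ and that RKHS \citep{SS}. Following \citet{HSL}, with constants normalized to one, we consider
\[
\cP_K(\Delta)=\bigl\{(P,Q)\colon\ \lambda_i\le L(i)\text{ for all }i,\quad u=T^\theta g\text{ with }\|g\|\le1,\quad\rho^2\ge\Delta\bigr\}.
\]
Here $\theta>0$. The envelope is either \emph{polynomial}, $L(i)=i^{-\beta}$ with $\beta>1$, or \emph{exponential}, $L(i)=e^{-\gamma i}$ with $\gamma>0$.

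\medskip
\noindent\textbf{The Task of Minimax Testing.} Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Let $\Delta_K^*(n,N)$ be the infimum of all $\Delta$ for which some level-$\alpha$ test rejects with probability at least $1-\delta$ on every pair in $\cP_K(\Delta)$. The best rate that the source and eigenvalue conditions can guarantee is
\[
\Delta^*(n,N)=\sup_{(\cX,K)\text{ admissible}}\Delta^*_K(n,N).
\]

\section{Summary of Main Results}\label{sec:summary}

Table~\ref{tab} compares our results for $N=n$ with the existing guarantees. The rates in the first and fourth rows were known. In the other three rows both the upper and the lower bound are new. In the interior of these ranges, the upper bound improves the existing one by a power of $n$.

\begin{table}[ht]
\centering\small
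\caption{Separation rates without unlabeled data. The existing guarantees are those of \citet[Corollaries~4.4 and~4.5]{HSL} for a regularizer of sufficient qualification and without assuming bounded eigenfunctions.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Decay}&\textbf{Source Exponent}&\textbf{Existing Guarantee}&\textbf{Minimax Rate}\\\hline
$i^{-\beta}$&$\theta>\frac{2\beta-1}{4\beta}$&$n^{-\frac{4\theta\beta}{4\theta\beta+1}}$&$n^{-\frac{4\theta\beta}{4\theta\beta+1}}$\\\hline
$i^{-\beta}$&$\frac{\beta-1}{2\beta+1}\le\theta\le\frac{2\beta-1}{4\beta}$&$(\log n/n)^{2\theta}$&$n^{-\frac{\theta(4\beta-1)}{\beta(2\theta+1)}}$\\\hline
$i^{-\beta}$&$0<\theta<\frac{\beta-1}{2\beta+1}$&$(\log n/n)^{2\theta}$&$n^{-\frac{\theta(2\beta+1)}{1+\theta+2\theta\beta}}$\\\hline
$e^{-\gamma i}$&$\theta>\frac12$&$\sqrt{\log n}/n$&$\sqrt{\log n}/n$\\\hline
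$e^{-\gamma i}$&$0<\theta<\frac12$&$(\log n/n)^{2\theta}$&$\log n/n$\\\hline
\end{tabular}
\end{table}

For example, let $\beta=2$ and $\theta=1/8$. The existing guarantee is $(\log n/n)^{1/4}$ and the classical rate is $n^{-1/2}$, while the minimax rate is $n^{-5/13}$.

\section{Testing with a Preconditioned and Trimmed Kernel}\label{sec:test}

Let $\phi(x)=(K(\cdot,x),1)\in\cH\oplus\RR$, so that $\|\phi(x)\|^2\le2$. Given an auxiliary sample $Z_1,\dots,Z_M$ from $R$ and a parameter $\mu>0$, define
\begin{equation}\label{eq:AB}
A=\Bigl(\sum_{j=1}^M\phi(Z_j)\otimes\phi(Z_j)+M\mu I\Bigr)^{-1},\qquad B(x,x')=\ip{\phi(x)}{A\phi(x')}.
\end{equation}
The preconditioner $A$ amplifies directions in which the auxiliary sample varies little. The leverage $B(x,x)$ is large when $x$ has a large component in such directions. We remove these points by setting
\begin{equation}\label{eq:G}
w(x)=\mathbf 1\{B(x,x)\le1\},\qquad G(x,x')=M\,w(x)w(x')B(x,x').
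\end{equation}
The kernel $G$ is bounded and positive semidefinite. Algorithm~\ref{alg} applies a self-normalized MMD test with this kernel to observations that are independent of it.

\begin{algorithm}[ht]
\caption{Two-sample test with a preconditioned and trimmed kernel}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} the data, $\mu>0$, and the threshold $\tau=\tau_\alpha:=e(2+\log(1/\alpha))$.
\State Let $k=\lfloor n/2\rfloor$. For each $i>k$, keep one of $X_i,Y_i$ by a fair coin toss.
\State Let $Z_1,\dots,Z_M$, with $M=N-k$, be these points together with the unlabeled draws.
\State Form $G$ by (\ref{eq:AB}) and (\ref{eq:G}).
\State For $1\le i<j\le k$, let $W_{ij}=G(X_i,X_j)+G(Y_i,Y_j)-G(X_i,Y_j)-G(Y_i,X_j)$.
\State Let $U=\sum_{i<j}W_{ij}$ and $V=\sum_{i<j}W_{ij}^2$. \textbf{Reject} if $U>\tau\sqrt V$.
\end{algorithmic}
\end{algorithm}

By the Woodbury identity, $B$ can be computed from the Gram matrix of $K+1$. The test therefore needs $O(N^2)$ kernel evaluations and $O(N^3)$ arithmetic operations.

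\section{Main Results}\label{sec:main}

All statements in this section hold for sufficiently large $n$, uniformly over $N\ge n$.

\subsection{Minimax Separation under Polynomial Eigenvalue Decay}

Define
\[
\Delta_1=n^{-\frac{4\theta\beta}{4\theta\beta+1}},\qquad
\Delta_2=\bigl(nN^{1-\frac1{2\beta}}\bigr)^{-\frac{2\theta}{2\theta+1}},\qquad
\Delta_3=\bigl(nN^{\beta-\frac12}\bigr)^{-\frac{2\theta}{1+\theta+2\theta\beta}}.
\]

\begin{theorem}\label{thm:poly}
Let $L(i)=i^{-\beta}$ with $\beta>1$, and let $\theta>0$. Then
\[
\Delta^*(n,N)\asymp\bD:=\max\bigl\{\Delta_1,\min\{\Delta_2,\Delta_3\}\bigr\}.
\]
Algorithm~\ref{alg} with a suitable $\mu$ attains the upper bound for every admissible kernel. The lower bound holds for one fixed kernel, and it uses only distributions with $\lambda_i\asymp i^{-\beta}$.
\end{theorem}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:poly}, $\Delta^*(n,n)$ has the order given in the first three rows of Table~\ref{tab}. Moreover, $\Delta^*(n,N)\asymp\Delta_1$ if and only if
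\begin{equation}\label{eq:critical}
N\gtrsim n^{\frac{2\min\{\beta,\,1+2\theta\beta\}}{4\theta\beta+1}}.
\end{equation}
\end{corollary}

\subsection{Significance of Theorem~\ref{thm:poly}}

\noindent\textbf{Statistical Significance.} The threshold $(2\beta-1)/(4\beta)$ enters the analysis of \citet{HSL} through the estimation of the covariance operator. Theorem~\ref{thm:poly} shows that it is a property of the testing problem. Below the threshold, unlabeled observations improve the rate by a power of $n$. By (\ref{eq:critical}), $o(n^2)$ of them always suffice to restore the classical rate.

\medskip
\noindent\textbf{Reason for the Three Rates.} A signal of size $\Delta$ can sit at eigenvalues as small as $\Delta^{1/(2\theta)}$. A test would like to whiten the data down to that level, which gives $\Delta_1$. With $N$ observations and no trimming, our test whitens down to the level $1/N$, which gives $\Delta_2$. Since $|u|\le1$, it can also discard a set of mass $\Delta/4$ and keep most of the signal. Outside such a set, about $N\Delta$ directions can be whitened. This corresponds to the level $(N\Delta)^{-\beta}$ and gives $\Delta_3$.

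\subsection{Extension to Standard Kernels and to Exponential Decay}

The next theorem shows that the change of rate at $(2\beta-1)/(4\beta)$ occurs for the kernels used most often. It covers the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels in every dimension $d\ge1$.

\begin{theorem}\label{thm:ti}
Let $K(x,x')=\kappa(x-x')$ be admissible on $\RR^d$, with $\kappa(0)=1$ and $\kappa(x)\to0$ as $|x|\to\infty$. Let $L(i)=i^{-\beta}$ and $\frac{\beta-1}{2\beta}\le\theta\le\frac12$. Then $\Delta^*_K(n,N)\asymp\bD$. The lower bound again uses only distributions with $\lambda_i\asymp i^{-\beta}$.
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $L(i)=e^{-\gamma i}$. Then
\[
\Delta^*(n,N)\asymp\bD_{\exp}:=
\begin{cases}
\sqrt{\log n}/n,&\theta\ge1/2,\\
\max\{\sqrt{\log n}/n,\ (\log n)/N\},&0<\theta<1/2 .
\end{cases}
\]
Algorithm~\ref{alg} with a suitable $\mu$ attains the upper bound.
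\end{theorem}

\subsection{Adaptivity to the Source Exponent and the Eigenvalue Decay}

\begin{proposition}\label{prop:adapt}
Let $\ell=\lceil\log^2n\rceil$. Run Algorithm~\ref{alg} with threshold $\tau_{\alpha/\ell}$ for each $\mu\in\{2^{-1},\dots,2^{-\ell}\}$, and reject if any run rejects. This test has level $\alpha$ and does not depend on $\theta$ or $L$. It attains the rates of Theorems~\ref{thm:poly} and~\ref{thm:exp} up to a factor $O(\log\log n)$.
\end{proposition}

\section{Roadmap of Proofs}\label{sec:roadmap}

\subsection{Basic Definitions}

The effective dimension is
\[
\cN(\mu)=1+\sum_i\frac{\lambda_i}{\lambda_i+\mu}.
\]
Comparison with an integral gives $\cN(\mu)\le1+C_\beta\mu^{-1/\beta}$ under the polynomial envelope. Summing a geometric tail gives $\cN(\mu)\le C_\gamma\log(e/\mu)$ for $\mu\le1$ under the exponential envelope.

We call $u$ \emph{$\lambda$-regular} if its projection $h$ onto the span of $\{e_i\colon\lambda_i\ge\lambda\}$ satisfies $\|u-h\|\le\rho/4$. The source condition gives $\|u-h\|^2\le\lambda^{2\theta}$. Hence
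\begin{equation}\label{eq:regular}
(P,Q)\in\cP_K(\Delta)\quad\Longrightarrow\quad u\text{ is $\lambda_\Delta$-regular, where }\lambda_\Delta=(\Delta/16)^{1/(2\theta)}.
\end{equation}
The signal and the noise level of $G$ are defined by
\[
\eta=\iint G(x,x')u(x)u(x')\,dR(x)dR(x'),\qquad J^2=\iint G(x,x')^2\,dR(x)dR(x').
\]

For the lower bounds, let $K_0(x,x')=\ip x{x'}$ on the closed unit ball of $\ell^2\oplus\ell^2$. For a positive integer $D$ and $\mu>0$, we call $(D,\mu)$ \emph{feasible} if $\mu\le(2D)^{-\beta}$ under the polynomial envelope, and if $\mu\le e^{-\gamma D}$ under the exponential envelope.

\subsection{Detailed Roadmap and Key Technical Results}

First, we control the trimmed mass and the noise level for every $\mu>0$, however small.

\begin{lemma}\label{lem:noise}
With expectations over the auxiliary sample,
\[
\E\,R(w=0)\le\frac{2\cN(\mu)}M,\qquad\E J^2\le16\,\cN(\mu).
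\]
If $M\mu\ge2$, then $w\equiv1$.
\end{lemma}

Second, the trimmed kernel retains the signal.

\begin{lemma}\label{lem:signal}
Let $u\ne0$ be $\lambda$-regular, and let $\epsilon\in(0,1)$. Outside an event of probability at most $\epsilon$, the inequality $R(w=0)\le\rho^2/4$ implies $\eta\ge\frac\epsilon8\cdot\frac{\rho^2\lambda}{\lambda+\mu}$.
\end{lemma}

Together they give a guarantee that holds for any spectrum.

\begin{theorem}\label{thm:power}
Let $n\ge4$. Algorithm~\ref{alg} has level $\alpha$. There are $c_0,C_0>0$, depending only on $\delta$, such that it rejects with probability at least $1-\delta$ whenever $u$ is $\lambda$-regular, $\rho^2\ge\Delta>0$, and
\begin{gather}
N\mu\ge4\quad\text{or}\quad\cN(\mu)\le c_0N\Delta,\label{eq:cond1}\\
n\Delta\,\frac{\lambda}{\lambda+\mu}\ge C_0\tau\sqrt{\cN(\mu)}.\label{eq:cond2}
\end{gather}
\end{theorem}

Third, we need two lower bounds. In both, $c_1\in(0,1/2)$ is a constant depending only on $\alpha$ and $\delta$. Under the polynomial envelope, both use only distributions with $\lambda_i\asymp i^{-\beta}$. The first is the usual bound for a known $R$. The second exploits the fact that $R$ is unknown.

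\begin{proposition}\label{prop:known}
Let $0<\Delta\le1/2$ and $\lambda=\Delta^{1/(2\theta)}$. If $(D,\lambda)$ is feasible, $2D\lambda\le1$ and $n\Delta\le c_1\sqrt D$, then $\Delta^*_{K_0}(n,N)\ge\Delta$.
\end{proposition}

\begin{theorem}\label{thm:hidden}
Let $0<\Delta\le q\le1/2$ and $\lambda=\Delta^{1/(2\theta)}$. Let $(D,\mu)$ be feasible, with $D\ge2$ and $\mu\ge\lambda$. If
\begin{equation}\label{eq:hidden}
5D\mu\le q,\qquad Nq\le c_1D,\qquad n\Delta\,\frac\lambda\mu\le c_1\sqrt D,
\end{equation}
then $\Delta^*_{K_0}(n,N)\ge\Delta$.
\end{theorem}

These five results are proved in Appendix~\ref{app:proofs}, and Theorem~\ref{thm:ti} is proved in Appendix~\ref{app:ti}. We now derive the other main results.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For $\Delta\in(0,1]$ define
\begin{equation}\label{eq:Psi}
\lambda=\Delta^{\frac1{2\theta}},\qquad
\mu=\max\bigl\{\lambda,\min\{N^{-1},(N\Delta)^{-\beta}\}\bigr\},\qquad
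\Psi(\Delta)=n\Delta\lambda\,\mu^{-1+\frac1{2\beta}}.
\end{equation}
Then $\lambda\le\mu\le1$ and $\Psi=\min\{\Psi_1,\max\{\Psi_2,\Psi_3\}\}$, where
\[
\Psi_1=n\Delta^{1+\frac1{4\theta\beta}},\qquad
\Psi_2=nN^{1-\frac1{2\beta}}\Delta^{1+\frac1{2\theta}},\qquad
\Psi_3=nN^{\beta-\frac12}\Delta^{\beta+\frac12+\frac1{2\theta}}.
\]
Each $\Psi_j$ is a multiple of a power of $\Delta$ with exponent at least one, and $\Psi_j(\Delta_j)=1$. Therefore
\begin{equation}\label{eq:scale}
\Psi(C\bD)\ge C\ \text{ for }C\ge1,\qquad\Psi(c\bD)\le c\ \text{ for }c\le1.
\end{equation}
Also $\bD\ge1/n$, and $\bD$ tends to zero polynomially in $n$, uniformly in $N$.

\emph{Upper bound.} Let $\Delta=C\tau\bD$, which is at most one for large $n$. Run Algorithm~\ref{alg} with any parameter $\mu'\in[C_1\mu,2C_1\mu]$, where $C_1\ge4$ satisfies $C_\beta C_1^{-1/\beta}\le c_0/2$. We verify the conditions of Theorem~\ref{thm:power} with $(\lambda_\Delta,\mu')$ in place of $(\lambda,\mu)$, which suffices by (\ref{eq:regular}).

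If $\mu\ge1/N$, then $N\mu'\ge4$. Otherwise $(N\Delta)^{-\beta}\le\mu<1/N$, so $N\Delta\ge\mu^{-1/\beta}>n^{1/\beta}$. In that case $\cN(\mu')\le1+c_0N\Delta/2\le c_0N\Delta$ for large $n$. This proves (\ref{eq:cond1}). Next, $\cN(\mu')\le(1+C_\beta)\mu^{-1/\beta}$ and $\lambda_\Delta/(\lambda_\Delta+\mu')\gtrsim\lambda/\mu$, with a constant that does not depend on $C$. Hence
\[
\frac{n\Delta\lambda_\Delta}{(\lambda_\Delta+\mu')\sqrt{\cN(\mu')}}\gtrsim\Psi(\Delta)\ge C\tau,
\]
and (\ref{eq:cond2}) holds when $C$ is large enough.

\emph{Lower bound.} Let $C_2=\max\{(4/c_1)^\beta,10/c_1\}$, $c=c_1/(2C_2)$ and $\Delta=c\bD$.

Suppose first that $\mu\le C_2\lambda$. Take $D=\lfloor\lambda^{-1/\beta}/2\rfloor$, which is at least $\lambda^{-1/\beta}/4$ for large $n$. Then $(D,\lambda)$ is feasible, $2D\lambda\le\lambda^{1-1/\beta}\le1$, and by (\ref{eq:scale})
\[
\frac{n\Delta}{\sqrt D}\le2n\Delta\lambda^{\frac1{2\beta}}=2\Psi(\Delta)(\mu/\lambda)^{1-\frac1{2\beta}}\le2C_2c=c_1 .
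\]
Proposition~\ref{prop:known} gives $\Delta^*_{K_0}\ge\Delta$.

Suppose next that $\mu>C_2\lambda$, so that $\mu=\min\{N^{-1},(N\Delta)^{-\beta}\}$. Take
\[
D=\lceil\mu^{-1/\beta}/c_1\rceil,\qquad q=\mu^{-1/\beta}/N=\max\{N^{1/\beta-1},\Delta\},\qquad\mu'=\mu/C_2 .
\]
For large $n$ we have $\Delta\le q\le1/2$. Moreover $\mu'>\lambda$ and $2\le D\le2\mu^{-1/\beta}/c_1$, so $(D,\mu')$ is feasible by the choice of $C_2$. Finally,
\[
5D\mu'\le\mu^{1-1/\beta}=N\mu q\le q,\qquad Nq\le c_1D,\qquad\frac{n\Delta\lambda}{\mu'\sqrt D}\le C_2\Psi(\Delta)\le c_1 .
\]
Theorem~\ref{thm:hidden} gives $\Delta^*_{K_0}\ge\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $N=n$, comparing exponents shows that $\Delta_3>\Delta_1$ always. It also shows that $\Delta_2\le\Delta_1$ exactly when $\theta\ge\frac{2\beta-1}{4\beta}$, and that $\Delta_2\le\Delta_3$ exactly when $\theta\ge\frac{\beta-1}{2\beta+1}$. This gives the three rows. For general $N$, the relation $\Delta_2\lesssim\Delta_1$ is equivalent to $N\gtrsim n^{2\beta/(4\theta\beta+1)}$, and $\Delta_3\lesssim\Delta_1$ is equivalent to $N\gtrsim n^{(2+4\theta\beta)/(4\theta\beta+1)}$.
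\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Upper bound.} Let $\Delta=C\tau\bD_{\exp}$ with $C\ge1$, and take any $\mu\in[\lambda_\Delta,2\lambda_\Delta]$. Since $\Delta\ge1/n$, we have $\cN(\mu)\lesssim\log n$ uniformly in $C$. Thus (\ref{eq:cond2}) holds with $\lambda=\lambda_\Delta$ when $C$ is large. If $\theta\ge1/2$, then $N\mu\ge N\Delta/16\ge4$ for large $C$. If $\theta<1/2$, then $c_0N\Delta\ge c_0C\log n\ge\cN(\mu)$ for large $C$. In both cases (\ref{eq:cond1}) holds.

\emph{Lower bound.} Let $\Delta=c\sqrt{\log n}/n$ with $c\le1$, let $\lambda=\Delta^{1/(2\theta)}$, and let $D=\lfloor\gamma^{-1}\log(1/\lambda)\rfloor$. Then $(D,\lambda)$ is feasible, $D\gtrsim\log n$ uniformly in $c$, and $D\lambda\to0$. Proposition~\ref{prop:known} applies when $c$ is small.

It remains to treat $\theta<1/2$ and $N\le n\sqrt{\log n}$. Take
\[
D=\lfloor(\log n)/(2\gamma)\rfloor,\qquad\Delta=q=c_1D/N,\qquad\mu=c_1/(5N).
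\]
The pair $(D,\mu)$ is feasible because $e^{-\gamma D}\ge n^{-1/2}$. The first two conditions in (\ref{eq:hidden}) hold with equality. The ratio $\lambda/\mu\lesssim n\sqrt{\log n}\,(\log n/n)^{1/(2\theta)}$ tends to zero polynomially, and $n\Delta\lesssim\log n$. Hence $\lambda\le\mu$ and the third condition hold for large $n$, and Theorem~\ref{thm:hidden} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
The level follows from a union bound. The two upper bounds above were proved at separation $C\tau$ times the minimax rate, with $C$ independent of $\tau$. Here $\tau=\tau_{\alpha/\ell}\lesssim\log\log n$. In each proof the parameter could be any point of an interval $[a,2a]$ with $(16n)^{-1/(2\theta)}\le a=o(1)$. For large $n$, such an interval contains a grid point.
\end{proof}

\subsection{Proof Strategy and Relation to Existing Techniques}

Whitening with a covariance operator estimated on a separate sample is due to \citet{HSL}, following \citet{Harchaoui}. Their analysis compares the empirical and population operators in operator norm, which in general requires $\mu\gtrsim\log n/n$. We make no such comparison. The signal is bounded by testing against a single function, and the noise is bounded by exchangeability. The leave-one-out bound on the mean leverage is known from regression \citep{FW,JCO,MR}. The new step is that trimming turns a leave-two-out identity into a bound on the Hilbert--Schmidt norm $J$. Calibration by sign symmetry and aggregation over a grid follow \citet{Fromont} and \citet{Schrab}.

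Proposition~\ref{prop:known} is the method of \citet{Ingster}. Theorem~\ref{thm:hidden} uses hidden-direction distributions and their Hermite correlations, as in \citet{DKS}. An unknown covariance is also known to obstruct the estimation of signal strength in linear regression \citep{VG,KV}. Our construction places the hidden direction in a component of small mass, and it balances the mass, the dimension and the two variances against the source and eigenvalue conditions. Theorem~\ref{thm:ti} adapts the heavy and light elements used in lower bounds for discrete closeness testing \citep{Batu,CDVV,DK}.

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax separation rate for kernel two-sample testing under source and eigenvalue conditions, for every source exponent and every amount of unlabeled data. Under polynomial decay there are three regimes, and one preconditioned and trimmed test is optimal in all of them.

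The lower bounds in Theorems~\ref{thm:poly} and~\ref{thm:exp} are worst-case over kernels. A particular kernel, or an extra assumption such as uniformly bounded eigenfunctions, can allow a faster rate. Theorem~\ref{thm:ti} rules this out for translation-invariant kernels in the range it covers. The exponential lower bound concerns the envelope $\lambda_i\le e^{-\gamma i}$, and its hard instances do not satisfy a matching lower envelope. We do not claim that the factor $\log\log n$ for adaptation is optimal.

\appendix

\section{Mathematical Tools}

\begin{lemma}[Le Cam's method]\label{lem:lecam}
Let $\mathbb P_0$ be a mixture of laws of the data with $P=Q$, and let $\mathbb P_1$ be a mixture of laws of the data with $(P,Q)\in\cP_K(\Delta)$. If $\TV(\mathbb P_0,\mathbb P_1)<1-\alpha-\delta$, then $\Delta_K^*(n,N)\ge\Delta$.
\end{lemma}

Indeed, the rejection probabilities of a successful test under the two mixtures would differ by at least $1-\alpha-\delta$. We also use $\TV\le\frac12\sqrt{\chi^2}$.

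\begin{lemma}[{\citealp[Theorem~9.21]{ODonnell}}]\label{lem:chaos}
Let $S=\sum_{i<j}a_{ij}s_is_j$, where the $s_i$ are independent uniform signs. For $p\ge2$, we have $(\E|S|^p)^{1/p}\le(p-1)(\sum_{i<j}a_{ij}^2)^{1/2}$.
\end{lemma}

\begin{lemma}[Mehler's formula]\label{lem:mehler}
Let $H_j$ be the orthonormal Hermite polynomials, and let $|r|<1$. The density of $\mathsf N(rx,1-r^2)$ with respect to $\mathsf N(0,1)$ is
\[
\Phi_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\Bigl(\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\Bigr)=\sum_{j\ge0}r^jH_j(x)H_j(y).
\]
If $\xi,\xi'$ are jointly Gaussian and standard with correlation $\omega$, then $\E H_i(\xi)H_j(\xi')=\omega^j\mathbf 1\{i=j\}$. Consequently $\E\,\Phi_r(x,\xi)\Phi_r(x',\xi')=\Phi_{r^2\omega}(x,x')$.
\end{lemma}

\begin{lemma}[\citealp{BH}]\label{lem:poisson}
$\TV(\mathrm{Binomial}(m,p),\mathrm{Poisson}(mp))\le p$.
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}

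\subsection{Proofs for the Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The last claim follows from $B(x,x)\le2/(M\mu)$.

Let $S=\E_R[\phi\otimes\phi]$, with eigenvalues $s_1\ge s_2\ge\cdots$. It is the sum of $\cI^*\cI\oplus0$ and a positive operator of rank one. Hence $s_{i+1}\le\lambda_i$ and $\sum_is_i/(s_i+\mu)\le\cN(\mu)$.

Extend the auxiliary sample by independent draws from $R$ to size $M'\in\{M+1,M+2\}$. Let $F=\sum_{j\le M'}\phi(Z_j)\otimes\phi(Z_j)$, and define the $M'\times M'$ matrix
\[
\bH_{ij}=\ip{\phi(Z_i)}{(F+M\mu I)^{-1}\phi(Z_j)}.
\]
Then $0\preceq\bH\preceq I$ and $\tr\bH=\tr[F(F+M\mu I)^{-1}]$. The law of $\bH$ is invariant under simultaneous permutations of its rows and columns.

For a unit eigenvector $b$ of $S$ with eigenvalue $s\ge0$, apply Jensen's inequality to the concave function $x/(x+M\mu)$, first over the spectral measure of $F$ and then over the sample. This gives $\E\ip b{F(F+M\mu I)^{-1}b}\le M's/(M's+M\mu)$. Summing over an orthonormal eigenbasis,
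\begin{equation}\label{eq:trace}
\E\tr\bH\le\sum_i\frac{M's_i}{M's_i+M\mu}\le\frac{M'}M\cN(\mu).
\end{equation}
Let $\bB=(B(Z_i,Z_j))_{M<i,j\le M'}$. By the Woodbury identity, the block of $\bH$ indexed by the new points is $\bB(I+\bB)^{-1}=I-(I+\bB)^{-1}$.

Take $M'=M+1$. If $w(Z_{M+1})=0$, then $\bH_{M+1,M+1}>1/2$. By symmetry and (\ref{eq:trace}),
\[
\E R(w=0)\le2\,\E\bH_{M+1,M+1}=\frac{2\,\E\tr\bH}{M+1}\le\frac{2\cN(\mu)}M .
\]

Take $M'=M+2$. Inverting the $2\times2$ matrix gives
\[
\bH_{M+1,M+2}=\frac{B(Z_{M+1},Z_{M+2})}{\det(I+\bB)}.
\]
If neither new point is trimmed, then $\det(I+\bB)\le4$. If one is trimmed, then $G(Z_{M+1},Z_{M+2})=0$. In both cases $|G(Z_{M+1},Z_{M+2})|\le4M|\bH_{M+1,M+2}|$. Since $\sum_{i\ne j}\bH_{ij}^2\le\tr\bH^2\le\tr\bH$, symmetry and (\ref{eq:trace}) give
\[
\E J^2\le\frac{16M^2\,\E\tr\bH}{(M+2)(M+1)}\le16\,\cN(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
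Let $h$ be the projection in the definition of regularity, and put
\[
f=\sum_{\lambda_i\ge\lambda}\lambda_i^{-1}\ip u{e_i}\,\cI^*e_i .
\]
Then $\cI f=h$ and $\|f\|_\cH^2\le\rho^2/\lambda$. The vector $\tilde f=(f,-\E_Rf)\in\cH\oplus\RR$ satisfies $\ip{\tilde f}{\phi(x)}=h(x)$ almost everywhere, and $\|\tilde f\|^2\le2\rho^2/\lambda$.

Let $b=\int wu\phi\,dR$, so that $\eta=M\ip b{Ab}$. If $R(w=0)\le\rho^2/4$, then $|u|\le1$ gives
\[
\ip b{\tilde f}=\int wu^2\,dR-\int wu(u-h)\,dR\ge\rho^2-R(w=0)-\rho\|u-h\|\ge\frac{\rho^2}2 .
\]
Since $\|h\|\le\rho$, Markov's inequality gives $\sum_jh(Z_j)^2\le M\rho^2/\epsilon$ outside an event of probability at most $\epsilon$. In that case
\[
\ip{\tilde f}{A^{-1}\tilde f}=\sum_{j=1}^Mh(Z_j)^2+M\mu\|\tilde f\|^2\le\frac{2M\rho^2}\epsilon\cdot\frac{\lambda+\mu}\lambda .
\]
The claim follows from the Cauchy--Schwarz inequality $\ip b{\tilde f}^2\le\ip b{Ab}\ip{\tilde f}{A^{-1}\tilde f}$.
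\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The points $Z_j$ are independent draws from $R$, and they are independent of the first $k$ pairs. We first condition on them.

\emph{Level.} If $P=Q$, swapping $X_i$ and $Y_i$ according to independent uniform signs $s_i$ preserves the law of the data. It replaces $W_{ij}$ by $s_is_jW_{ij}$ and leaves $V$ unchanged. Lemma~\ref{lem:chaos} with $p=2+\log(1/\alpha)$ and Markov's inequality give $\Pr[U>ep\sqrt V]\le e^{-p}\le\alpha$.

\emph{Conditional power.} Suppose $\eta>0$, and let $m=\binom k2\ge k^2/4$. We also write $G$ for the integral operator of $G$ on $L^2(R)$. It is positive, and its operator norm is at most $J$. Since $P-Q=2uR$ and $P+Q=2R$,
\[
\E W_{12}=4\eta,\qquad\E W_{12}^2\le16J^2,\qquad\E[W_{12}\mid X_1,Y_1]=2(Gu)(X_1)-2(Gu)(Y_1).
\]
The last variable has variance at most $8\|Gu\|^2\le8J\eta$. The variance formula for U-statistics now gives
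\[
\E U=4m\eta,\qquad\operatorname{Var}U\le16mJ^2+16mkJ\eta,\qquad\E V\le16mJ^2 .
\]
The test accepts only if $U\le2m\eta$ or $\tau^2V\ge4m^2\eta^2$. Put $x=\tau J/(k\eta)$, and recall that $\tau\ge1$. By Chebyshev's and Markov's inequalities, these events have probabilities at most $16x^2+16x$ and $16x^2$. The conditional probability of acceptance is therefore at most $48x$, a bound that is trivial when $x>1$.

\emph{The auxiliary sample.} Let $\epsilon=\delta/4$ and $c_0=\epsilon/16$. We have $M\ge N/2$ and $k\ge n/3$. By (\ref{eq:cond1}), Lemma~\ref{lem:noise} and Markov's inequality, each of the bounds
\[
R(w=0)\le\Delta/4,\qquad J\le4\sqrt{\cN(\mu)/\epsilon}
\]
fails with probability at most $\epsilon$. By Lemma~\ref{lem:signal}, with probability at least $1-3\epsilon$ both hold and $\eta\ge\epsilon\Delta\lambda/(8(\lambda+\mu))$. On this event (\ref{eq:cond2}) gives $48x\le4608\,\epsilon^{-3/2}/C_0$. Taking $C_0=4608\,\epsilon^{-5/2}$ bounds the total probability of acceptance by $4\epsilon=\delta$.
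\end{proof}

\subsection{Proofs for the Lower Bound}

Fix $\epsilon\in(0,1/8]$ with $4\epsilon+\sqrt\epsilon<1-\alpha-\delta$, and put $c_1=\epsilon^2/2$. Since $e^{3\epsilon}-1\le4\epsilon$,
\begin{equation}\label{eq:tv}
1+\chi^2\le e^{3\epsilon}\quad\Longrightarrow\quad\TV\le\sqrt\epsilon .
\end{equation}

For the kernel $K_0$ and a centered $R$ with covariance operator $\Sigma$, the operator $T$ maps the linear function $\ip\cdot v$ to $\ip\cdot{\Sigma v}$. Its positive eigenvalues are those of $\Sigma$.

We identify $\RR^D$ with the first $D$ coordinates of the first copy of $\ell^2$. The second copy carries a background distribution $\nu$. Under the exponential envelope, $\nu$ is the point mass at zero. Under the polynomial envelope, let $c_\beta=2^{-\beta}/\zeta(\beta)$, where $\zeta(\beta)=\sum_ii^{-\beta}$. Then $\nu$ gives mass $c_\beta i^{-\beta}/2$ to the $i$-th basis vector and to its negative, and the remaining mass to zero.

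\begin{lemma}\label{lem:background}
Let $(D,\mu)$ be feasible and $q\le1/2$. Let $\Gamma$ be a centered distribution on the unit ball of $\RR^D$ with $q\operatorname{Cov}(\Gamma)\preceq\mu I$. Then $R=(1-q)\nu+q\Gamma$ satisfies $\lambda_i\le L(i)$ for all $i$. Under the polynomial envelope, it also satisfies $\lambda_i\ge c_\beta i^{-\beta}/2$.
\end{lemma}

\begin{proof}
In the exponential case there are at most $D$ positive eigenvalues, each at most $e^{-\gamma D}$. In the polynomial case the spectrum consists of the numbers $(1-q)c_\beta i^{-\beta}$ and at most $D$ numbers bounded by $(2D)^{-\beta}$. This gives the lower bound. For every $s>0$, each of the two groups has at most $s^{-1/\beta}/2$ members that are at least $s$. Taking $s=\lambda_i$ gives $i\le\lambda_i^{-1/\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Let $\sigma^2=2D\lambda\le1$. Let $\Gamma$ be uniform on the $2D$ signed coordinate vectors of length $\sigma$ in $\RR^D$, and let $R=(\nu+\Gamma)/2$. For $s\in\{\pm1\}^D$ put $u_s(x)=\sqrt{2\Delta}\,\ip xs/\sigma$. Then $|u_s|\le1$ almost surely, $\E_Ru_s=0$, $\|u_s\|^2=\Delta=\lambda^{2\theta}$, and $Tu_s=\lambda u_s$. By Lemma~\ref{lem:background}, the pair $((1+u_s)R,(1-u_s)R)$ belongs to $\cP_{K_0}(\Delta)$.

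Compare the uniform mixture over $s$ with the null $P=Q=R$. The unlabeled draws have the same law in both. For independent uniform $s,s'$,
\[
1+\chi^2=\E\bigl(1+\Delta\ip s{s'}/D\bigr)^{2n}\le\cosh^D(2n\Delta/D)\le e^{2n^2\Delta^2/D}\le e^{3\epsilon}.
\]
Now apply (\ref{eq:tv}) and Lemma~\ref{lem:lecam}.
\end{proof}

We turn to the hidden direction. Fix $t\in(0,1]$. For a unit vector $v\in\RR^D$ and $b\in[-1,1]$, let $\Gamma_{v,b}$ be the law of
\begin{equation}\label{eq:Gamma}
(I-vv^\top)\xi+tzv,
\end{equation}
where $\xi\sim\mathsf N(0,I_D)$ and $z$ is an independent sign with mean $b$. Each $\Gamma_{v,b}$ is singular with respect to $\mathsf N(0,I_D)$. The next lemma shows that a small multiple of $D$ observations does not reveal this when $v$ is unknown.

\begin{lemma}\label{lem:direction}
Let $1\le m\le\epsilon D$, and let $b_1,\dots,b_m\in[-1,1]$ satisfy $s:=t^2\sum_ib_i^2\le\sqrt{\epsilon D}$. If $v$ is uniform on the unit sphere, then
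\[
\TV\Bigl(\E_v\bigotimes_{i=1}^m\Gamma_{v,b_i},\ \mathsf N(0,I_D)^{\otimes m}\Bigr)\le\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
For $r\in(0,1)$, replace $tz$ in (\ref{eq:Gamma}) by $rtz+\sqrt{1-r^2}\,\xi_0$, where $\xi_0$ is an independent standard Gaussian. As $r\to1$, the resulting mixtures converge weakly to the original one. Total variation is lower semicontinuous under weak convergence, so it suffices to prove the bound for each $r$.

The smoothed law of one observation has density $\E_z\Phi_r(tz,\ip vx)$ with respect to $\mathsf N(0,I_D)$. Let $v,v'$ be unit vectors with $\omega=\ip v{v'}\in(-1,1)$, and put $\bar\omega=r^2\omega$. By Lemma~\ref{lem:mehler}, the inner product of the two densities is $\E\,\Phi_{\bar\omega}(tz,tz')$, where $z,z'$ are independent signs with mean $b$. With $y=\bar\omega zz'$,
\[
\Phi_{\bar\omega}(tz,tz')=(1-\bar\omega^2)^{-1/2}\exp\Bigl(\frac{t^2y}{1+y}\Bigr)\le(1-\omega^2)^{-1/2}e^{t^2y}.
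\]
The sign $zz'$ has mean $b^2$. By Hoeffding's lemma and $t\le1$,
\[
\E e^{t^2y}\le e^{t^2b^2\bar\omega+\omega^2/2}\le(1-\omega^2)^{-1/2}e^{t^2b^2\bar\omega}.
\]
Multiply these bounds over the $m$ observations, and average over independent uniform $v,v'$. Since the law of $\omega$ is symmetric,
\[
1+\chi^2\le\E\bigl[(1-\omega^2)^{-m}e^{sr^2\omega}\bigr]\le\E\bigl[(1-\omega^2)^{-m}\cosh(s\omega)\bigr].
\]

The density of $\omega$ is $(1-\omega^2)^{(D-3)/2}/I(D)$, where the normalizing Beta integrals satisfy $I(d-2)/I(d)=(d-2)/(d-3)$. Multiplying by $(1-\omega^2)^{-m}$ turns it into a multiple of the same density in dimension $d=D-2m$. Let $\omega_d$ have that density. Then
\[
1+\chi^2\le\prod_{j=1}^m\Bigl(1+\frac1{D-2j-1}\Bigr)\,\E\cosh(s\omega_d).
\]
Since $D-2m-1\ge D/2$, the product is at most $e^{2m/D}$. The moments satisfy
\[
\E\omega_d^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j},
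\]
so $\E\cosh(s\omega_d)\le e^{s^2/(2d)}\le e^{s^2/D}$. Thus $1+\chi^2\le e^{3\epsilon}$, and (\ref{eq:tv}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Set
\[
a=\sqrt{\Delta/q}\le1,\qquad t=\sqrt{\lambda/\mu}\le1,\qquad\sigma=\sqrt{\mu/q}.
\]
Let $\tilde\Gamma_{v,b}$ be the law of $\sigma$ times the vector (\ref{eq:Gamma}), conditioned on $|(I-vv^\top)\xi|^2\le4D$. Let $\tilde\Gamma$ be the law of $\sigma\xi$ conditioned on $|\xi|^2\le4D$. These laws are supported on the unit ball because $5D\sigma^2\le1$. Under the null, both distributions equal $(1-q)\nu+q\tilde\Gamma$. The alternatives are
\[
P_v=(1-q)\nu+q\tilde\Gamma_{v,a},\qquad Q_v=(1-q)\nu+q\tilde\Gamma_{v,-a},
\]
with $v$ uniform on the unit sphere. Their average is $R_v=(1-q)\nu+q\tilde\Gamma_{v,0}$.

\emph{The alternatives belong to the class.} The function $u$ equals $az$ on the second component of $R_v$ and zero on the first. Hence $u(x)=a\ip xv/(\sigma t)$ almost surely, and $\rho^2=qa^2=\Delta$. The conditioning preserves rotational symmetry in $v^\perp$ and does not increase the second moment. Therefore, for some $c_D\le1$,
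\[
q\operatorname{Cov}(\tilde\Gamma_{v,0})=c_D\mu(I-vv^\top)+\lambda vv^\top\preceq\mu I .
\]
Lemma~\ref{lem:background} gives the eigenvalue bounds, and it applies to the null distribution as well. Moreover $Tu=\lambda u$, so $u=T^\theta g$ with $\|g\|^2=\Delta\lambda^{-2\theta}=1$.

\emph{The two hypotheses are close.} Call an observation \emph{active} if it is drawn from the component of weight $q$. The set of active observations has the same law under both hypotheses and is independent of $v$. Given this set, all other observations are independent draws from $\nu$.

Let $m$ be the number of active observations, and let $m'$ be the number of labeled ones among them. We have $\E m\le2Nq$ and $\E m'=2nq$. By Markov's inequality and (\ref{eq:hidden}), with probability at least $1-2\epsilon$,
\[
m\le\frac{2Nq}\epsilon\le\epsilon D,\qquad t^2a^2m'\le\frac{2n\Delta\lambda}{\epsilon\mu}\le\epsilon\sqrt D .
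\]
Fix an active set with these properties. If $m=0$, the two conditional laws agree. Otherwise, the Chernoff bound gives $\Pr[|\xi|^2>4D]\le(4e^{-3})^{D/2}\le e^{-D/2}$. Removing the norm conditioning under both hypotheses therefore changes the total variation distance by at most $2me^{-D/2}\le2\epsilon$.

After this removal and division by $\sigma$, the active observations have the two laws in Lemma~\ref{lem:direction}. Here $b_i=\pm a$ for labeled observations and $b_i=0$ for unlabeled ones, so $s=t^2a^2m'\le\sqrt{\epsilon D}$. Averaging over the active set bounds the total variation distance between the hypotheses by $4\epsilon+\sqrt\epsilon<1-\alpha-\delta$. Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\section{More Results about Translation-Invariant Kernels}\label{app:ti}

\begin{proof}[Proof of Theorem~\ref{thm:ti}]
The upper bound is contained in Theorem~\ref{thm:poly}. For the lower bound, let $\epsilon=(1-\alpha-\delta)/8$ and $b=1/(9\zeta(\beta))$. Let $\Delta=c\bD$ for a small constant $c\le1/2$, and define $\lambda,\mu$ by (\ref{eq:Psi}).

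Since $2\theta\ge1-1/\beta$, we have $\Delta\le\lambda^{1-1/\beta}$. If $\lambda<1/N$, this gives $N\Delta\le N^{1/\beta}$ and hence $\mu=1/N$. If $\lambda\ge1/N$, then $\mu=\lambda$. Together with (\ref{eq:scale}), we obtain
\begin{equation}\label{eq:ti}
\mu=\max\{\lambda,1/N\},\qquad n\Delta\lambda/\mu\le c\,\mu^{-1/(2\beta)}.
\end{equation}

\emph{Construction.} Because $\kappa$ vanishes at infinity, we can inductively choose sites $x_0,x_1,\dots$ with $|K(x_i,x_j)|\le2^{-i-j-2}$ for $i\ne j$. Their Gram matrix satisfies $\frac12I\preceq\bK\preceq\frac32I$ on $\ell^2$. Let $D=\lfloor b\lambda^{-1/\beta}\rfloor$, which is at least $b\lambda^{-1/\beta}/2$ for large $n$. Put
\[
a^2=\frac{b\Delta}{2D\lambda}\le1,\qquad\pi=\epsilon(\lambda/\mu)^{1/\beta}.
\]
In this proof, $\nu$ gives mass $(b/i)^\beta$ to $x_{D+i}$ for $i\ge1$, and the remaining mass to $x_0$.

Independently for $1\le j\le D$, declare $x_j$ \emph{heavy} with probability $\pi$ and \emph{light} otherwise. A heavy site has $p_j=\mu$ and $u_j=0$. A light site has $p_j=\lambda$ and $u_j=\pm a$ with an independent uniform sign. Let $\mathcal E$ be the event that there are at most $D(\lambda/\mu)^{1/\beta}/2$ heavy sites. By Markov's inequality, $\Pr[\mathcal E]\ge1-2\epsilon$. On $\mathcal E$, at least $D/2$ sites are light and at most $b\mu^{-1/\beta}$ are heavy. Hence
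\[
D\lambda\le p:=\sum_{j=1}^Dp_j\le2b\mu^{1-1/\beta},
\]
which is at most $1/2$ and tends to zero.

On $\mathcal E$, define $R=\sum_{j=1}^Dp_j\delta_{x_j}+(1-p)\nu$. Let $u(x_j)=u_j$ for $1\le j\le D$. On the support of $\nu$, let $u$ equal the constant $u_0$ for which $\E_Ru=0$. Then $|u_0|\le D\lambda a/(1-p)\le a$. The alternative prior is the law of $((1+u)R,(1-u)R)$ given $\mathcal E$. The null prior is the law of $(R,R)$ given $\mathcal E$.

\emph{The alternatives belong to $\cP_K(b\Delta/4)$.} We have $D\lambda a^2/2\le\rho^2\le2D\lambda a^2$, that is, $b\Delta/4\le\rho^2\le b\Delta$. The function $u-u_0$ vanishes outside $x_1,\dots,x_D$ and is bounded by $2a$. Since $\bK\succeq I/2$, it has an interpolant $f\in\cH$ on all sites with $\|f\|_\cH^2\le8Da^2=4b\Delta/\lambda$. Then $u=\cI f$, so $u$ lies in the closed span of the $e_i$ and $\sum_i\ip u{e_i}^2/\lambda_i\le\|f\|_\cH^2$. As $\theta\le1/2$, H\"older's inequality gives
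\[
\sum_i\frac{\ip u{e_i}^2}{\lambda_i^{2\theta}}\le(b\Delta)^{1-2\theta}(4b\Delta/\lambda)^{2\theta}\le4b\le1 .
\]
This is the source condition.

Let $r_j=R(\{x_j\})$, and let $r_{(1)}\ge r_{(2)}\ge\cdots$ be these masses in order. In the basis of normalized indicators, the uncentered integral operator has entries $\sqrt{r_ir_j}\,\bK_{ij}$. The operator $T$ is its compression to the orthogonal complement of the constants. By the min--max principle,
\[
\tfrac12r_{(i+1)}\le\lambda_i\le\tfrac32r_{(i)}.
\]
For every $s>0$, at most $3bs^{-1/\beta}$ sites other than $x_0$ have mass at least $s$. Thus $r_{(i)}\le(6b/i)^\beta$ for $i\ge2$, which gives $\lambda_i\le i^{-\beta}$ because $b\le1/9$. Also $\lambda_1\le\tr T\le1$. The masses of $\nu$ give $\lambda_i\gtrsim i^{-\beta}$.

\emph{The two mixtures are close.} In each of the three samples, an observation outside $x_1,\dots,x_D$ has conditional law $\nu$ for every parameter value. The counts at these $D$ sites are therefore sufficient. Apply Lemma~\ref{lem:poisson} to the total count in each sample. This replaces the counts by independent Poisson variables with the same means, at a cost of at most $3p$ in total variation for each parameter value. In the Poisson model, removing the conditioning on $\mathcal E$ costs at most $2\epsilon$ under each hypothesis. The sites are then independent.

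Let $\Pi_v$ be the law of three independent Poisson variables with means $n\lambda(1+v)$, $n\lambda(1-v)$ and $(N-n)\lambda$. Let $\Pi_*$ be the corresponding law with means $n\mu$, $n\mu$ and $(N-n)\mu$. The laws of the counts at one site under the null and under the alternative are
\[
\pi\Pi_*+(1-\pi)\Pi_0\qquad\text{and}\qquad\pi\Pi_*+(1-\pi)\frac{\Pi_a+\Pi_{-a}}2 .
\]
Poisson mass functions $f_0,f_1,f_2$ with means $m_0>0,m_1,m_2$ satisfy $\sum f_1f_2/f_0=\exp((m_1-m_0)(m_2-m_0)/m_0)$. Hence
\[
\sum\frac{\Pi_v\Pi_{v'}}{\Pi_*}=\exp\Bigl(\frac{(N+n)(\mu-\lambda)^2}\mu+\frac{2n\lambda^2vv'}\mu\Bigr).
\]
The first term in the exponent is at most $2$ by (\ref{eq:ti}). Since the null law at one site is at least $\pi\Pi_*$, the divergence at one site satisfies
\[
\chi^2_{\mathrm{site}}\le\frac1\pi\sum\frac{\bigl(\frac12(\Pi_a+\Pi_{-a})-\Pi_0\bigr)^2}{\Pi_*}\le\frac{e^2}\pi(\cosh y-1),\qquad y=\frac{2n\lambda^2a^2}\mu=\frac{bn\Delta\lambda}{D\mu}.
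\]
By (\ref{eq:ti}), $y\le2c\lambda^{1/\beta}\mu^{-1/(2\beta)}\le1$. Using $\cosh y-1\le y^2$, we obtain $D\chi^2_{\mathrm{site}}\le4e^2bc^2/\epsilon$. The product laws satisfy $1+\chi^2\le\exp(D\chi^2_{\mathrm{site}})$, so their total variation distance is at most $\epsilon$ when $c$ is small enough.

The distance between the original mixtures is thus at most $5\epsilon+o(1)<1-\alpha-\delta$. Lemma~\ref{lem:lecam} gives $\Delta_K^*(n,N)\ge bc\bD/4$.
\end{proof}

\end{document}
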